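# Optimal Scaling Laws in Linear Regression via Scheduled Data Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

In sketched linear regression with spectral exponent $a$ and source exponent $b<a$, Lin, Wu and Bartlett (2025) showed that multi-pass SGD reaches the optimal excess test error $N^{(1-b)/b}$ on $N$ samples after about $N^{a/b-1}$ epochs. We show that the exponent $a$ can be removed from the scaling law. We construct a predetermined schedule of sample indices and normalized stepsizes under which SGD, with batch size one and no momentum, approximates the least squares solution of an $M$-dimensional model in $O(N+M^{5+\varepsilon})$ steps, for every $a$. The schedule uses one number about the covariance, its rounded log-determinant. For $b>5$, a constant number of epochs then suffices, and $L$ steps give error $L^{(1-b)/b}$. No algorithm that reads $L$ samples has a better rate. We also prove that an exponent independent of $a$ requires both data reuse and unstable steps.

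## 1 Introduction

Scaling laws describe how the test error decays with the model size $M$, the sample size $N$ and the number of steps $L$. They can be proved in linear regression with sketched features and power-law spectra. For one-pass stochastic gradient descent (SGD), Lin et al. (2024) obtained, up to logarithmic factors,
$$\text{excess test error}\approx M^{1-b}+L^{(1-b)/a},\tag{1}$$
where $a$ and $b$ are the decay exponents of the covariance and the signal. Lin, Wu and Bartlett (2025) showed that when $a>b$, multi-pass SGD obeys (1) for up to $N^{a/b}$ steps. In their result, reuse saves samples, while the number of steps stays that of training on fresh data.

The exponent $a$ enters (1) through the condition number $M^a$. Known remedies change the algorithm. Momentum nearly doubles the exponent for large $a$, and a stored preconditioner of polynomial rank reaches the statistical limit (Wan and Fang, 2026). For predefined schedules, doubling is the worst-case limit even with exact gradients (Velikanov and Yarotsky, 2022). We ask how far (1) can be improved by choosing only the stepsizes and the order in which samples are reused.

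**Contributions.** We construct a schedule under which $L$ steps of SGD achieve excess test error
$$L^{(1-b)/\max\{b,\,5+\varepsilon\}}.$$
This improves (1) when $a>\max\{b,5\}$, and more than doubles its exponent when $a>2\max\{b,5\}$. For $b>5$ it matches the information-theoretic lower bound up to a constant. We complement it with two lower bounds. Without reuse, even unbounded adaptive stepsizes cannot improve the exponent in (1). With reuse but only stable steps, the exponent is $O(1/a)$ for fixed $b$.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $M,N,L$. We write $O_P,\Omega_P,\Theta_P$ for such bounds in probability, and "w.h.p." for "with probability tending to one". The $j$-th largest eigenvalue of $A$ is $\mu_j(A)$, its adjugate is $\operatorname{adj}A$, and $\|v\|_A^2=v^\top Av$. We write $(\operatorname{ad}X)Y=[X,Y]=XY-YX$.

## 2 Setup

Let $(x_i,y_i)_{i=1}^N$ be i.i.d. samples with $x_i\in\ell_2$. The sketch $S$ has $M$ rows and independent $\mathcal N(0,1/M)$ entries, and $z_i=Sx_i$. Starting from $v_0=0$, we run
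$$v_t=v_{t-1}-\gamma_t\,z_{i_t}\big(z_{i_t}^\top v_{t-1}-y_{i_t}\big),\qquad t=1,\dots,L,\tag{SGD}$$
and output $v_L$. A *schedule* is a list $(i_t,\alpha_t,\beta_t)_{t\le L}$ of indices and real numbers, fixed before the samples are drawn. It sets
$$\gamma_t=\frac1{\alpha_t+\beta_t\|z_{i_t}\|^2}.\tag{2}$$
This is the stepsize rule of normalized least mean squares. It includes ordinary SGD ($\beta_t=0$), relaxed Kaczmarz steps ($\alpha_t=0$) and implicit SGD ($\beta_t=1$).

**Risk decomposition.** Let $H$ be the covariance of $x$ and $w^*$ the true parameter. Put $\Sigma=SHS^\top$ and $v^*=\Sigma^{-1}SHw^*$. The test error in excess of the noise level is
$$\mathcal E(v)=\|S^\top v-w^*\|_H^2=\underbrace{\|S^\top v^*-w^*\|_H^2}_{\mathsf{Approx}}+\|v-v^*\|_\Sigma^2.$$
We write $\hat\Sigma=N^{-1}\sum_iz_iz_i^\top$, and $\hat v$ for the least squares solution on all $N$ samples.

## 3 Main results

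We work in the model of Lin, Wu and Bartlett (2025), with Gaussian prior and noise.

**Assumption 1.** For some $a\ge b>1$:

- **A. Design.** $x\sim\mathcal N(0,H)$, where $H=\operatorname{diag}(\lambda_j)$ and $\lambda_j\asymp j^{-a}$.
- **B. Noise.** $y-\langle x,w^*\rangle$ is an independent $\mathcal N(0,\sigma^2)$ variable, with $\sigma\asymp1$.
- **C. Source condition.** The coordinates of $\vartheta=H^{1/2}w^*$ are independent centered Gaussians with $\mathbb E\vartheta_j^2\asymp j^{-b}$.

Probabilities are over $S$, $w^*$ and the samples.

**Theorem 1 (Error bounds for scheduled SGD).** *Suppose Assumption 1 holds. Fix $\varepsilon\in(0,1)$ and $K\ge2$, and let $M^{1+\varepsilon}\le N\le M^K$. There is a schedule, depending only on $(a,\varepsilon,K,M,N)$ and $\lfloor\log\det\Sigma\rfloor$, such that as $M\to\infty$:*

1. *$L\lesssim N+M^{5+\varepsilon}$, and every sample after the first $\lceil M^{1+\varepsilon}\rceil$ is used $O(1)$ times.*
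2. *$\|v_L-\hat v\|\le M^{-K}$ w.h.p.*
3. *$\mathcal E(v_L)=O_P(M^{1-b}+M/N)$.*

The proof is in Appendix A.2. In the bound on $L$, the exponent $a$ affects only the constant.

**The tuning parameter.** The schedule uses no eigenvector and no individual eigenvalue of $\Sigma$. Its one hyperparameter has $O(M)$ candidate values, since $\log\det\Sigma=-a\log M!+O(M)$ w.h.p. The worst-case lower bounds for predefined schedules let the instance be chosen after the schedule, so they do not apply here.

**Choice of the stepsize.** Some steps are very long and some are negative. A step with $\gamma<0$ equals two steps on the same sample with the positive stepsizes $2/\|z\|^2$ and $2/\|z\|^2-\gamma$. Long steps cannot be avoided, as the next theorem shows.

### 3.1 Lower bounds

**Theorem 2 (Lower bounds).** *Suppose Assumption 1 holds. Fix $\varepsilon>0$ and let $M$ be arbitrary.*

1. ***Any algorithm.*** *Every estimator $v$ based on $S$ and $N$ samples has $\mathcal E(v)=\Omega_P(M^{1-b}+N^{(1-b)/b})$.*
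2. ***No reuse.*** *Let $i_t=t$, and let $\gamma_t$ be any real measurable function of $S$, $w^*$, the earlier samples and $\|z_t\|$. Then $\mathcal E(v_L)\ge L^{(1-b)/a-\varepsilon}$ w.h.p. as $L\to\infty$.*
3. ***Stable steps.*** *Let $N\le L$, and let $(i_t,\gamma_t)$ depend arbitrarily on the data, subject to $0\le\gamma_t\|z_{i_t}\|^2\le2$. Then $\mathcal E(v_L)\ge L^{4(1-b)/(2a-b)-\varepsilon}$ w.h.p. as $L\to\infty$.*

The proof is in Appendix D. Part 1 is the standard statistical limit. Parts 2 and 3 hold in probability, so they compare directly with Theorem 1.

### 3.2 Scaling laws for scheduled SGD

**Corollary 3.** *Suppose Assumption 1 holds, and fix $\varepsilon>0$. With a suitable model size, a schedule of at most $L$ steps achieves*
$$\mathcal E=O_P\big(L^{(1-b)/\max\{b,5+\varepsilon\}}\big).$$
*If $b>5$, the best error of a schedule with at most $M$ parameters, $N$ samples and $L$ steps is*
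$$\Theta_P\big(M^{1-b}+\min\{N,L\}^{(1-b)/b}\big)\qquad\text{as }M,N,L\to\infty.$$

The table compares the exponents $\rho$ in the rate $L^{-\rho}$.

| Method | $\rho$ |
|---|---|
| Multi-pass SGD (Lin, Wu and Bartlett, 2025) | $(b-1)/a$ |
| SGD with momentum (Wan and Fang, 2026) | $(b-1)\min\{1/b,(2a-1)/a^2\}$ |
| Exact gradients, predefined schedule, worst case (Velikanov and Yarotsky, 2022) | $2(b-1)/a$ |
| Corollary 3 | $(b-1)/\max\{b,5+\varepsilon\}$ |
| Any method reading $L$ samples | at most $(b-1)/b$ |

**Benefits of data reuse.** For $a>b>5$, the number of epochs needed for the optimal error falls from $N^{a/b-1}$ to $O(1)$. By Theorem 2, SGD on fresh samples needs $N^{a/b-o(1)}$ steps for the same error.

**Optimal compute allocation.** Let $b>5$ and fix a budget $C=ML$. The choice $M\asymp C^{1/(b+1)}$ gives error $C^{(1-b)/(b+1)}$, which is optimal among all schedules. The law (1) gives $C^{(1-b)/(a+1)}$.

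## 4 Proof Overview

The schedule makes SGD evaluate Cramer's rule.

The residual of the first sample serves as a register. If we magnify it, take a short step on another sample, and shrink it back, then a multiple of the register is added to the parameter. The opposite order reads a linear functional of the parameter into the register. Commutators of these operations multiply vectors by inner products. From this we build the determinant and adjugate of a sample covariance, at a cost independent of its conditioning.

SGD cannot divide by the determinant exactly. However, the logarithm of a Wishart determinant fluctuates by only $O(\sqrt{\log M})$, whatever the covariance. A polynomial of low degree therefore approximates its reciprocal.

This yields a preconditioner from a small reused subset. A constant number of preconditioned passes over all the data completes the construction.

## 5 Related Works

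**Data reuse.** Pillaud-Vivien et al. (2018) and Lin, Wu and Bartlett (2025) showed that multiple passes improve the sample complexity of SGD in linear regression. Chen et al. (2026) treat mini-batches in the sketched model. Reuse can also reduce the number of steps in nonlinear models (Dandi et al., 2024; Liu et al., 2026).

**Acceleration and its limits.** Long steps accelerate full-batch gradient descent (Agarwal et al., 2021; Altschuler and Parrilo, 2023). Yarotsky (2025) approaches a doubled exponent for stochastic gradients using infinite memory. Wan and Fang (2026) prove that their class of one-pass methods needs a preconditioner of polynomial rank to be statistically optimal when $b<a^2/(2a-1)$. Arjevani and Shamir (2016) give worst-case lower bounds, polynomial in the condition number, for oblivious finite-sum methods. Bounds like part 2 of Theorem 2 are known in expectation for bounded schedules (e.g., Li et al., 2026).

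**Algebraic computation.** Several of our tools are borrowed. Computing with products of elementary matrices is due to Ben-Or and Cleve (1992), and Bringmann et al. (2018) use limits of such products. Our determinant formula uses truncated power series in the manner of Strassen (1973) and Chistov (1985). The last stage is sketch-and-precondition (Rokhlin and Tygert, 2008). Gradient methods are known to simulate computation when the training data or the network are designed for the purpose (Chatziafratis et al., 2018; Abbe and Sandon, 2020). Here the model is linear, the data are random, and only the schedule is designed.

## 6 Conclusion

Scheduled reuse removes the spectral exponent from the scaling law of SGD. For $b>5$ it attains the best possible law in model size, samples and steps.

The construction is not a practical optimizer. It assumes exact arithmetic, its intermediate iterates are very large, and its guarantee holds in probability rather than in expectation. We do not determine the optimal exponent for $b\le5$, and we obtain no improvement for $a\le5$. It is also open whether the normalization in (2) can be dropped.

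# Appendix

## A Preliminary

### A.1 Regular datasets and additional notation

Put $\eta=\varepsilon/13$, $n=\lceil M^{1+\eta}\rceil$, $R=\lceil6/\eta\rceil$ and $C_0=\max\{K,a+6\}$. Define
$$u=\frac{z_1}{\|z_1\|},\quad P=uu^\top,\quad Q=I-P,\quad p_i=\langle u,z_i\rangle,\quad f_i=p_iQz_i,\quad \kappa_i=\sum_{r=3}^{R+2}\langle z_i,f_r\rangle^2.$$
Let $\Pi$ be the orthogonal projection onto $V=\{z_1,z_2\}^\perp$, and let $A_k=\sum_{i=3}^k\Pi z_iz_i^\top\Pi$. Determinants, adjugates and inverses of operators on $V$ are taken on $V$, and such operators are extended by zero on $V^\perp$. Let $B=nA_n^{-1}$, and let $B'$ be the same matrix after exchanging samples $(1,2)$ with $(3,4)$.

Given numbers $D_M,D_n>0$, call a dataset *regular* if the following hold, with (R2) and (R3) also holding after that exchange.

- **(R1)** For $i\le N$, $M^{-C_0}\le\|z_i\|^2\le M^\eta$ and $|y_i|\le M^{C_0}$. Also $\sum_{i\le M}z_iz_i^\top\succeq M^{-C_0}I$.
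- **(R2)** The numbers $\|f_2\|^2$, $\|\Pi f_3\|^2$ and $\kappa_3,\dots,\kappa_n$ lie in $[M^{-\eta},M^\eta]$. Also $p_i^2\ge M^{-3}$ for $i\le M$.
- **(R3)** $\det A_k/D_k\in[M^{-\eta},M^\eta]$ for $k\in\{M,n\}$.
- **(R4)** $\|\hat\Sigma^{1/2}(I-B'\hat\Sigma)(I-B\hat\Sigma)\hat\Sigma^{-1/2}\|\le M^{-\eta/3}$.

The regular datasets form a compact set $\mathcal K$.

**Proposition A.1.** *For large $M$, one schedule of length $O(N+M^{5+13\eta})$ gives $\|v_L-\hat v\|\le M^{-K}$ on every dataset in $\mathcal K$. It uses each sample $i>n$ only $O(1)$ times.*

This deterministic statement is proved in Appendices B and C.

### A.2 Proof of Theorem 1 and Corollary 3

By Lemma E.2, the dataset is regular w.h.p., for numbers $D_M,D_n$ determined by $M$, $n$ and $\lfloor\log\det\Sigma\rfloor$. Proposition A.1 then gives parts 1 and 2.

Given $(S,w^*)$, the variable $\xi_i=y_i-z_i^\top v^*$ is Gaussian and independent of $z_i$, with variance $\sigma^2+\mathsf{Approx}$. The mean of an inverse Wishart matrix gives
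$$\mathbb E\big[\|\hat v-v^*\|_\Sigma^2\mid S,w^*\big]=\frac{(\sigma^2+\mathsf{Approx})M}{N-M-1}.$$
Together with part 2 and Lemma E.1, this proves part 3.

For the corollary we may assume $\varepsilon<\min\{1,b-1\}$, and $\varepsilon\le b-5$ if $b>5$. A model of size $m$ with $\lceil m^b\rceil$ samples reaches error $O_P(m^{1-b})$ in $O(m^{\max\{b,5+\varepsilon\}})$ steps. Take the largest $m$ that the budgets allow. The lower bound is part 1 of Theorem 2, since a schedule reads at most $\min\{N,L\}$ samples. ∎

## B Computing with SGD steps

In Appendices B and C, every object is a continuous function of the dataset on $\mathcal K$. Limits are uniform on $\mathcal K$, with $M$ and $N$ held fixed. A number or polynomial is *fixed* if it does not depend on the dataset. A quantity is *negligible* if it is $O(M^{-c})$ for every $c$, uniformly on $\mathcal K$.

### B.1 Words, tangents and vectors

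Move the origin to the point $v^\circ$ that interpolates the first $M$ samples. Steps on these samples are then linear maps. By (R1), the norms of $v^\circ,\hat v,A_M^{-1},A_n^{-1},\hat\Sigma^{-1}$ are at most $\operatorname{poly}(M)$. We represent affine maps by matrices acting on $(v,1)$, and identify a direction $w$ with $(w,0)$. In this representation we keep $P=uu^\top$ and $Q=I-P$.

A *word* is a composition of steps with fixed parameters $(i,\alpha,\beta)$, each defined and invertible throughout $\mathcal K$. Such a step moves along $z_i$ and multiplies the residual of sample $i$ by
$$\frac{\alpha+(\beta-1)\|z_i\|^2}{\alpha+\beta\|z_i\|^2}.$$
Its inverse is therefore the step $(i,-\alpha,1-\beta)$.

An invertible affine map has *cost* $\ell$ if it is a limit of words of length at most $\ell$. Costs are upper bounds, and $\ell_X$ denotes a cost of the object $X$. Costs add under composition, and are preserved by inversion and by invertible limits. For fixed $c\ne0$, the map $T(c)=Q+cP$ has cost $1$.

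A *tangent* of cost $\ell$ is a limit of $(\Phi_\delta-I)/\delta$ as $\delta\downarrow0$, where each $\Phi_\delta$ has cost $\ell$. We put $\Phi_{-\delta}=\Phi_\delta^{-1}$ and $\Phi_0=I$.

**Lemma B.1 (Operations on tangents).** *Let $X,Y$ be tangents.*

1. *A fixed linear combination of $X$ and $Y$ has cost $\ell_X+\ell_Y$. The tangent $\Phi Y\Phi^{-1}$ has cost $\ell_Y+2\ell_\Phi$. A limit of tangents of cost $\ell$ has cost $\ell$.*
2. *For a fixed polynomial $q$ of degree $D$, the tangent $q(\operatorname{ad}X)Y$ has cost $(D+1)\ell_Y+2D\ell_X$.*
3. *For fixed $t$, the maps $I+tQXP$ and $I+tPXQ$ have cost $\ell_X+2$. So do the tangents $QXP$ and $PXQ$.*

*Proof.* Let $\Phi^X,\Phi^Y$ be the defining families. Part 1 follows by composing them, by conjugating, and by a diagonal argument.

For part 2, let $F=\Phi^X_\tau$, and let $\operatorname{Ad}F$ be conjugation by $F$. For some fixed $c_j$,
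$$q\Big(\frac{\operatorname{Ad}F-1}{\tau}\Big)Y=\sum_{j=0}^Dc_jF^jYF^{-j}.$$
This is the tangent of $\Phi^Y_{c_0\delta}F\,\Phi^Y_{c_1\delta}F\cdots F\,\Phi^Y_{c_D\delta}F^{-D}$, which has the stated cost. Now let $\tau\to0$.

For part 3, as $\delta\to0$,
$$T(\delta)\Phi^X_{t\delta}T(1/\delta)\to I+tQXP,\qquad T(1/\delta)\Phi^X_{t\delta}T(\delta)\to I+tPXQ.\qquad∎$$

An $M\times M$ matrix $X$ is a *generator* of cost $\ell$ if both $X$ and $X^\top$ are linear parts of tangents of cost $\ell$. The rules for linear combinations and for $q(\operatorname{ad}X)Y$ carry over to generators, because $(q(\operatorname{ad}X)Y)^\top=q(-\operatorname{ad}X^\top)Y^\top$. Short steps show that $z_iz_i^\top$ and $z_iz_i^\top/\|z_i\|^2$ are generators of cost $1$.

The *cost of a vector* $w\perp u$ is the cost of the generator $wu^\top$. By Lemma B.1(3), a generator $X$ yields the vector $QXu$ at cost $\ell_X+2$. A vector $w$ in turn yields, at cost $\ell_w+2$, the *write* and *read* maps
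$$\mathsf W(tw)=I+twu^\top,\qquad\mathsf R(tw)=I+tu\phi_w.$$
Here $\phi_w$ is some affine functional with linear part $w^\top$. If $w$ is built from the first $M$ samples only, then all words involved fix the origin, so $\phi_w=w^\top$.

**Lemma B.2 (Inner products).** *The vector $\langle w,w'\rangle w''$ has cost $O(\ell_w+\ell_{w'}+\ell_{w''})$. The vector $f_i$ has cost $3$. The vectors $\langle z_i,w\rangle Qz_i$ and $p_i^2w$ have cost $O(\ell_w+1)$.*

*Proof.* Put $\{w,w',w''\}=\langle w',w''\rangle w+\langle w,w'\rangle w''$. The first claim follows from the identities
$$[[wu^\top,uw'^\top],w''u^\top]=\{w,w',w''\}u^\top,$$
$$2\langle w,w'\rangle w''=\{w,w',w''\}+\{w',w,w''\}-\{w,w'',w'\}.$$

Let $E=z_iz_i^\top$, $\hat E=E/\|z_i\|^2$ and $Y=wu^\top$. Then $f_i=QEu$. Also $[E,Y]+[E,[\hat E,Y]]=2EY-2EY\hat E$, and therefore
$$\langle z_i,w\rangle Qz_i=\tfrac12Q\big([E,Y]+[E,[\hat E,Y]]\big)u+\langle f_i,w\rangle Q\hat Eu.$$
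Finally, $p_i^2w=\langle z_i,w\rangle Qz_i-Q[E,Y]u$. ∎

### B.2 Scalars

We first build an almost unit vector. The operator $\operatorname{ad}[f_2u^\top,uf_2^\top]$ multiplies $f_2u^\top$ by $2\|f_2\|^2$. So for a fixed polynomial $q$, the vector $d=q(\|f_2\|^2)f_2$ has cost $O(\deg q)$. Take
$$q(x)=M^{-\eta/2}\sum_{j\le M^{3\eta}}\binom{2j}{j}4^{-j}(1-xM^{-\eta})^j.$$
This truncates the series for $x^{-1/2}$, with negligible error on $[M^{-\eta},M^\eta]$. Thus $d$ has cost $\ell_0=O(M^{3\eta})$, and by (R2),
$$\theta:=\|d\|^2=1+\text{negligible}.$$
Note that $V=\{u,d\}^\perp$.

The *cost of a scalar* $s$ is the cost of the vector $sd$. By Lemma B.2, each of the following has cost at most a constant times the sum of $\ell_0$ and the costs of its inputs:
$$\langle w,w'\rangle,\qquad\theta sw=\langle sd,d\rangle w,\qquad\theta\Pi w=\langle d,d\rangle w-\langle d,w\rangle d.$$

**Lemma B.3 (Reciprocals and products).**

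1. *If $s\in[\lambda,\Lambda]$ on $\mathcal K$, for fixed $0<\lambda\le\Lambda$, then some scalar $s^\dagger=(1+\text{negligible})/s$ has cost $O(M^\eta(\Lambda/\lambda)(\ell_s+\ell_0))$.*
2. *For $w\in V$, the vector $\theta^Js_1\cdots s_Jw$ has cost $O(\ell_w+\sum_j(\ell_{s_j}+\ell_0))$.*

*Proof.* The operator $\operatorname{ad}[sdu^\top,ud^\top]$ multiplies $du^\top$ by $2\theta s$. Apply Lemma B.1(2) to obtain $s^\dagger=q(\theta s)$, where
$$q(x)=\frac1{2\Lambda}\sum_{j<D}\Big(1-\frac x{2\Lambda}\Big)^j,\qquad D=\lceil M^\eta\Lambda/\lambda\rceil.$$
On $[\lambda/2,2\Lambda]$ we have $|1-xq(x)|\le\exp(-M^\eta/4)$, which proves part 1.

For part 2, let $\Phi_t=\prod_{j=1}^J\mathsf R(td)\mathsf W(ts_jd)$. This is a polynomial in $t$ of degree at most $2J$. The coefficient of $t^{2J}$ in its linear part is $\theta^Js_1\cdots s_JP$. Each factor moves points along $u$ or $d$, and its linear part fixes $V$. Hence
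$$\Phi_t(u\phi_w)\Phi_t^{-1}=(\Phi_tu)\phi_w,\qquad\Phi_t^{-1}(wu^\top)\Phi_t=w(u^\top\Phi_t).$$
Divide these two tangents by $t^{2J}$ and let $t\to\infty$. The limits exist, and their linear parts are $\theta^Js_1\cdots s_J$ times $uw^\top$ and $wu^\top$. ∎

### B.3 Cramer's rule

**Lemma B.4 (Determinant and adjugate).** *Let $g_1,h_1,\dots,g_J,h_J\in V$ have cost $\ell\ge\ell_0$, and let $A=\theta\sum_jg_jh_j^\top$. For $w\in V$, the vectors $\theta^J\det(A)w$ and $\theta^J\operatorname{adj}(A)w$ have cost $O(M^2(J^2\ell+\ell_w))$.*

*Proof.* Let $m=\dim V=M-2$. Put $A^{(j)}=\theta\sum_{i\le j}g_ih_i^\top$ and $\tau_j=\sum_{i\le j}\langle g_i,h_i\rangle$. The generator
$$X_j=\sum_{i\le j}[\theta g_iu^\top,uh_i^\top]-[\tau_jdu^\top,ud^\top]=A^{(j)}-\tau_jdd^\top$$
has cost $O(J\ell)$. For $w'\in V$ it satisfies $[X_j,w'u^\top]=A^{(j)}w'u^\top$.

For a fixed number $\zeta$, define
$$G_j(\zeta)=\sum_{k=0}^m(-\zeta A^{(j)})^k,\qquad s_j(\zeta)=1+\zeta\langle\theta h_j,G_{j-1}(\zeta)g_j\rangle,\qquad\chi(\zeta)=\prod_{j=1}^Js_j(\zeta).$$
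By Lemma B.1(2), $G_j(\zeta)w'$ has cost $O(M(J\ell+\ell_{w'}))$. So each $s_j(\zeta)$ has cost $O(MJ\ell)$. By Lemma B.3(2), the vectors
$$\theta^J\chi(\zeta)w\quad\text{and}\quad\theta^J\chi(\zeta)G_J(\zeta)w\tag{3}$$
have cost $O(M(J^2\ell+\ell_w))$.

The matrix determinant lemma gives $s_j(\zeta)=\det(I+\zeta A^{(j)})/\det(I+\zeta A^{(j-1)})$ modulo $\zeta^{m+1}$. Hence, modulo $\zeta^{m+1}$,
$$\chi(\zeta)=\det(I+\zeta A),\qquad\chi(\zeta)G_J(\zeta)=\operatorname{adj}(I+\zeta A).$$
The desired vectors are therefore the coefficients of $\zeta^m$ and $\zeta^{m-1}$, respectively, in (3).

The tangents that realize (3), including their affine parts, are polynomials in $\zeta$ by construction. A coefficient of order at most $m$ is a limit of divided differences at $m+1$ or fewer values of $\zeta$. Lemma B.1(1) completes the proof. ∎

**Lemma B.5 (Inverse sample covariance).** *Let $k\in\{M,n\}$, and let $w\in V$ have cost $O(\ell_0)$ and norm at most $\operatorname{poly}(M)$. Some vector at negligible distance from $A_k^{-1}w$ has cost $O(M^{4+13\eta})$. It is built from $w$ and the first $k$ samples.*

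*Proof.* For $3\le i\le k$ and $3\le r\le R+2$, let
$$g_{ir}=\theta\langle z_i,f_r\rangle\Pi z_i,\qquad h_{ir}=\theta\kappa_i^\dagger g_{ir}.$$
By (R2) and Lemmas B.2 and B.3, these $J=O(n)$ pairs have cost $O(M^{6\eta})$. The matrix of Lemma B.4 is
$$A=\sum_{i=3}^k\theta^4\kappa_i\kappa_i^\dagger\,\Pi z_iz_i^\top\Pi.$$
It lies between $(1\pm\text{negligible})A_k$ in the positive semidefinite order.

Put $w_0=\theta\Pi f_3$ and $s=\langle\theta^J\det(A)w_0,w_0\rangle$. By Lemma B.4, $s$ has cost $O(M^{4+8\eta})$. By (R2) and (R3), $s/D_k\in[M^{-2\eta}/2,2M^{2\eta}]$. So $s^\dagger$ has cost $O(M^{4+13\eta})$, as does
$$\theta s^\dagger\,\langle w_0,w_0\rangle\,\theta^J\operatorname{adj}(A)w=(1+\text{negligible})A^{-1}w.\qquad∎$$

## C Proof of Proposition A.1

Call an affine map *cheap* if it and its inverse have norm at most $\operatorname{poly}(M)$ and, for every constant $c$ and large $M$, it is within $M^{-c}$ of a map of cost $O_c(N+M^{5+13\eta})$. Inverses of cheap maps are cheap, as are products of boundedly many. So is a map with these norm bounds that lies within $M^{-c}$ of a cheap map for every $c$.

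Let $\mathsf S_w$ be translation by $w\in\mathbb R^M$. Call $w$ a *cheap shift* if $\mathsf S_{tw}$ is cheap for every fixed $t$ with $|t|\le\operatorname{poly}(M)$. Sums and differences of cheap shifts are cheap shifts. We prove the following three claims below.

- **(C1)** The dilation $\delta I$ is cheap for $\delta=M^{-c}$ and every constant $c>0$.
- **(C2)** $\hat\Sigma\hat v$ is a cheap shift, where $\hat v$ is measured from the origin $v^\circ$.
- **(C3)** If $w$ is a cheap shift, so are $\hat\Sigma w$, $Bw$ and $B'w$.

Define $w_0=0$ and
$$w_{j+1}=w_j+B_j(\hat\Sigma\hat v-\hat\Sigma w_j),$$
where $B_j$ alternates between $B$ and $B'$. By (C2) and (C3), $w_j$ is a cheap shift for every constant $j$. By (R4), every two iterations reduce $\|w_j-\hat v\|_{\hat\Sigma}$ by a factor $M^{-\eta/3}$. Hence $\|w_j-\hat v\|\le M^{-K}/3$ for some constant $j$.

The initial iterate is at distance at most $\operatorname{poly}(M)$ from $v^\circ$. For a large constant $c$, the cheap map $\mathsf S_{w_j}\circ M^{-c}I$ therefore sends it within $M^{-K}/3$ of $w_j$. A word sufficiently close to this map is the required schedule. Samples $i>n$ enter only through the passes $F_\delta$ defined below, and boundedly many of these are used.

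**Proof of claim (C1).** Let $e_2=e_2^*=d/\|d\|$, and for $3\le j\le M$ let
$$e_j=\Pi f_j,\qquad e_j^*=A_M^{-1}e_j/p_j^2.$$
The vectors $\Pi z_3,\dots,\Pi z_M$ form a basis of $V$. Hence $(e_j)$ and $(e_j^*)$ are dual bases of $u^\perp$. By (R1), (R2) and Lemmas B.2 and B.3, the scalar $(p_j^2)^\dagger$ has cost $O(M^{3+5\eta})$. With Lemma B.5, each $e_j$ and $e_j^*$ is obtained up to negligible error at cost $O(M^{4+13\eta})$. Only the first $M$ samples are used, so the corresponding reads are linear.

Consider first the linear reads and writes with the exact vectors. The map $U_j=\mathsf W(e_j)\mathsf R(-e_j^*)\mathsf W(e_j)$ sends $u$ to $e_j$ and $e_j$ to $-u$, and fixes the other $e_i$. Thus
$$U_jT(\delta)U_j^{-1}=I-(1-\delta)e_je_j^{*\top},\qquad T(\delta)\prod_{j=2}^MU_jT(\delta)U_j^{-1}=\delta I.$$
There are $O(M)$ factors, and every product of consecutive factors has norm at most $\operatorname{poly}(M)$. Negligible errors in the factors therefore cause a negligible error in the product. The total cost is $O(M^{5+13\eta})$.

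**Proof of claim (C2).** Let $F_\delta$ be one pass over all samples with the ordinary stepsize $\delta/N$. For $|\delta|\le M^{-c}$ with $c$ large, it is cheap. It differs from the map $v\mapsto v+\delta\hat\Sigma(\hat v-v)$ by at most $\delta^2\operatorname{poly}(M)$. Consequently
$$\big\|(\delta I)^{-1}\circ F_{t\delta}\circ(\delta I)-\mathsf S_{t\hat\Sigma\hat v}\big\|\le\delta\operatorname{poly}(M),$$
where the polynomial does not depend on $\delta$. Take $\delta=M^{-c}$ with $c$ arbitrarily large.

**Proof of claim (C3).** Suppose that for $\delta=M^{-c}$ and all large $c$, a cheap map $\Phi_\delta$ has linear part $I+\delta X+O(\delta^{3/2}\operatorname{poly}(M))$, with the polynomial independent of $c$. Then
$$\Phi_\delta\,\mathsf S_{tw/\delta}\,\Phi_\delta^{-1}\,\mathsf S_{-tw/\delta}$$
is cheap, and it is the translation by $tXw+O(\delta^{1/2}\operatorname{poly}(M))$. So $X$ preserves cheap shifts.

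This applies to $X=-\hat\Sigma$ with $F_\delta$. It applies to $X=P$ with $T(1+\delta)$, so $Q$ preserves cheap shifts as well. Next, since $\sum_{j\ge3}e_je_j^{*\top}=\Pi$,
$$\prod_{j=3}^M\mathsf W(\sqrt\delta Be_j)\,\mathsf R(\sqrt\delta e_j^*)\,\mathsf W(-\sqrt\delta Be_j)\,\mathsf R(-\sqrt\delta e_j^*)=I+\delta\big(B-\operatorname{tr}(B)P\big)+O(\delta^{3/2}\operatorname{poly}(M)).$$
Lemma B.5 supplies each $Be_j$ up to negligible error, so this product is cheap, as in (C1). Hence $B=Q(B-\operatorname{tr}(B)P)$ preserves cheap shifts. The same argument applies to $B'$, since exchanging samples $(1,2)$ with $(3,4)$ does not change $v^\circ$. ∎

## D Lower bounds

We prove Theorem 2. Let $P_k$ be the projection onto the eigenvectors of $\Sigma$ with indices in $(k,2k]$.

### D.1 Any algorithm

Let $m\ge M$. On the first $2m$ coordinates, $H^{1/2}S^\top v$ lies in a subspace of dimension at most $m$ that is independent of $\vartheta$. On these coordinates $\vartheta$ has covariance $\gtrsim m^{-b}I$. Thus
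$$\mathsf{Approx}\ \text{ stochastically dominates }\ c\,m^{-b}\chi^2_m.\tag{4}$$
Taking $m=M$ gives the first term.

Let $k=\lceil N^{1/b}\rceil$, and reveal $\vartheta_j$ for $j>k$. The posterior of the first $k$ coordinates is Gaussian, with precision at most $Ck^bI+G^\top G/\sigma^2$. Here $G$ is an $N\times k$ standard Gaussian matrix, so the precision has norm $O_P(N)$. By Anderson's inequality, every estimate of these coordinates has squared error $\Omega_P(k/N)$. This gives the second term. ∎

### D.2 No reuse

Fix a small $\delta\in(0,(a-1)/2)$, and put
$$m=\lceil L^{1/(a-2\delta)}\rceil,\qquad\nu=\frac{\delta}{3a(a-1)}.$$
It suffices to show $\mathcal E(v_L)=\Omega_P(m^{1-b})$. By (4), we may assume $M\ge2m$.

Let $k$ range over the powers of two in $[m^\nu,m]$. Choose weights $\pi_k\asymp(k/m)^a$ that sum to one. Condition on $(S,w^*)$ such that $\mu_j(\Sigma)\asymp j^{-a}$ and Lemma E.3 holds for all these $k$. With $\Delta_t=v_t-v^*$, define
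$$Z_t=\prod_k\bigg(\frac{\|P_k\Delta_0\|^2}{\|P_k\Delta_t\|^2}\bigg)^{\pi_k}.$$
Some $k$ satisfies $\|P_k\Delta_L\|^2\ge\|P_kv^*\|^2/Z_L$, so $\mathcal E(v_L)\gtrsim m^{1-b}/Z_L$. We show that $Z_L=O_P(1)$.

**One step.** At step $t$, write $\gamma=\gamma_t$ and $\omega_k=\gamma\|P_kz_t\|^2$. Let $c_k$ be the cosine of the angle between $P_kz_t$ and $P_k\Delta_{t-1}$. Then
$$\rho_k:=\frac{\|P_k\Delta_t\|^2}{\|P_k\Delta_{t-1}\|^2}=1-c_k^2+\big(c_k(1-\omega_k)-r_k\big)^2,$$
where
$$r_k=\gamma\big(\langle(I-P_k)z_t,\Delta_{t-1}\rangle-\xi_t\big)\frac{\|P_kz_t\|}{\|P_k\Delta_{t-1}\|}.$$
In particular, $P_k\Delta_t\ne0$ almost surely.

Let $\mathcal G_t$ be the event that both of the following hold:

- For all $k$, $\|P_kz_t\|^2\asymp k^{1-a}$ and $kc_k^2\le\log^2m$.
- Every interval $[x,xm^\nu]\subset[m^\nu,m]$ contains a $k$ with $kc_k^2\ge m^{-\nu(a-1)/2}$.

Given the past, the components of $z_t$ along the directions $P_k\Delta_{t-1}$ are independent Gaussians with variances $\asymp k^{-a}$. Each interval contains $\Omega(\log m)$ values of $k$. Gaussian tail and small-ball bounds give $\mathbb P(\mathcal G_t^c)\le e^{-\Omega(\log^2m)}$, so all the $\mathcal G_t$ hold w.h.p.

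For $\alpha>0$ and real $x,r$, we have
$$\frac12\Big(\frac1{\alpha+(x+r)^2}+\frac1{\alpha+(x-r)^2}\Big)\le\frac1{\min\{\alpha+x^2,\,8\alpha/7\}}.\tag{5}$$
To see this, put $s=\alpha+x^2+r^2$. The left side equals $(s-4x^2r^2/s)^{-1}$. If $x^2\le\alpha/3$, then $4x^2\le s$, so it is at most $1/(\alpha+x^2)$. Otherwise one of the two denominators exceeds $4\alpha/3$, so it is at most $7/(8\alpha)$.

Changing the sign of $P_kz_t$ preserves the conditional law of $(z_t,\xi_t)$. It changes the sign of $c_k$, and preserves $\gamma,\omega_k,r_k$ and $\mathcal G_t$. The weighted AM–GM inequality and (5) therefore give, conditionally on the past,
$$\mathbb E\Big[1_{\mathcal G_t}\prod_k\rho_k^{-\pi_k}\Big]\le\mathbb E\Big[1_{\mathcal G_t}\sum_k\frac{\pi_k}{\rho_k}\Big]\le1+\mathbb E\Big[1_{\mathcal G_t}\sum_k\psi_k\Big],$$
where
$$\psi_k=\pi_k\bigg(\frac1{\min\{1+c_k^2\omega_k(\omega_k-2),\,1.1\}}-1\bigg).$$
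We claim that on $\mathcal G_t$, for every real $\gamma$ and large $m$,
$$\sum_k\psi_k\le m^{2\delta-a}.\tag{6}$$
Then $\mathbb E[Z_L\prod_t1_{\mathcal G_t}]\le(1+m^{2\delta-a})^L\le e$, and so $Z_L=O_P(1)$.

**Proof of claim (6).** A term $\psi_k$ is positive only if $0<\omega_k<2$. In that case
$$\psi_k\lesssim\pi_kc_k^2\omega_k\lesssim\gamma m^{-a}\log^2m.$$
The positive terms thus sum to $O(\gamma m^{-a}\log^3m)$. This proves (6) when $\gamma\le m^\delta$.

Suppose that $\gamma>m^\delta$ and some term is positive. Then $k_*=\gamma^{1/(a-1)}$ satisfies $m^{3a\nu}\le k_*\lesssim m$. Choose $k\in[k_*m^{-2\nu},k_*m^{-\nu}]$ with $kc_k^2\ge m^{-\nu(a-1)/2}$. For this $k$, we have $m^{\nu(a-1)}\lesssim\omega_k\lesssim m^{2\nu(a-1)}$, and hence
$$-\psi_k\gtrsim\pi_k\min\{c_k^2\omega_k^2,1\}=\frac{\pi_k\omega_k}{k}\min\Big\{kc_k^2\omega_k,\frac k{\omega_k}\Big\}\gtrsim\gamma m^{-a}\,m^{\nu(a-1)/2}.$$
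This one term outweighs all the positive terms. ∎

### D.3 Stable steps

Fix a small $\delta>0$ and put $m=\lceil L^{(4+8\delta)/(2a-b)}\rceil$. By (4), we may assume $M\ge2m$. Then w.h.p. every sample satisfies
$$|y_i|\le L^\delta,\qquad\|z_i\|\ge L^{-\delta},\qquad\|P_mz_i\|^2\lesssim m^{1-a}.$$
For the middle bound, the top $r$ eigendirections give $\mathbb P(\|z_i\|\le s\mid S)\le C_rs^r$ for every constant $r$.

The linear part of a stable step has norm at most one, so $\|v_t\|\le2tL^{2\delta}$. Each step therefore moves $P_mv_t$ by $O(L^{1+3\delta}m^{(1-a)/2})$. Summing,
$$\|P_mv_L\|\lesssim L^{2+3\delta}m^{(1-a)/2}\le L^{-\delta}m^{(1+a-b)/2}.$$
Lemma E.3 gives $\|P_mv^*\|\gtrsim m^{(1+a-b)/2}$. Thus $\mathcal E(v_L)\ge\|P_m(v_L-v^*)\|_\Sigma^2\gtrsim m^{1-b}$ w.h.p. ∎

## E Auxiliary lemmas

**Lemma E.1 (Lin et al., 2024, Lemmas G.4, G.2 and C.5).** *Under Assumption 1, each of the following holds with probability $1-e^{-\Omega(M)}$ over $S$.*

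1. *$\mu_j(\Sigma)\asymp j^{-a}$ for all $j\le M$.*
2. *For a given $k$, $\|S_{>k}H_{>k}S_{>k}^\top\|\lesssim k^{-a}+k^{1-a}/M$, where the subscript keeps the coordinates beyond $k$.*
3. *$\mathbb E_{w^*}\mathsf{Approx}\lesssim M^{1-b}$.*

**Lemma E.2 (Gaussian data are regular).** *In the setting of Theorem 1, the dataset is regular w.h.p. for*
$$\log D_k=\lfloor\log\det\Sigma\rfloor+2\log M+\sum_{j=1}^{M-2}\mathbb E\log\chi^2_{k-1-j}.$$

*Proof.* Condition on $S$ satisfying Lemma E.1(1). Write $z_i=\Sigma^{1/2}g_i$ with $g_i$ standard Gaussian. By exchangeability, it suffices to check (R2) and (R3) for the original order.

*(R1).* Gaussian tail bounds give $\max_i(\|z_i\|^2+y_i^2)=O_P(\log N)$, and $\min_i\|g_i\|\ge1$ w.h.p. Let $G=(g_1,\dots,g_M)$. Each row of $G^{-1}$ has norm distributed as $1/|\mathcal N(0,1)|$. So $\|G^{-1}\|^2\le M^5$ w.h.p. Now use $\mu_M(\Sigma)\asymp M^{-a}$.

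*(R2).* Let $Z=(z_1,\dots,z_{R+2})$. Both $Z^\top Z$ and $Z^\top\Sigma Z$ have bounded expected trace. By restricting to the top $R+2$ eigendirections, both dominate a constant times $G_0^\top G_0$, where $G_0$ is a square standard Gaussian matrix of constant size. All their eigenvalues are therefore $\Theta_P(1)$.

Given $z_1$, each $p_i$ with $i\ge2$ is Gaussian with variance $u^\top\Sigma u=\Theta_P(1)$. A union bound gives $\min_{i\le M}p_i^2\ge M^{-3}$ w.h.p. It also follows that $\|f_2\|$ and $\|\Pi f_3\|$ are $\Theta_P(1)$, and that $\kappa_r\ge p_r^2\|Qz_r\|^4=\Omega_P(1)$ for $3\le r\le R+2$.

For $i>R+2$, given $Z$, the vector $(\langle z_i,f_r\rangle)_r$ is an $R$-dimensional Gaussian. Since $f_r=p_rz_r-p_r^2u$, its covariance is at least $\mu_{R+2}(Z^\top\Sigma Z)\min_rp_r^2\cdot I$. Thus
$$\mathbb P(\kappa_i<M^{-\eta}\mid Z)=O_P(M^{-\eta R/2})=O_P(M^{-3}),$$
and a union bound over $i\le n$ applies. Finally, $\max_i\kappa_i=O_P(\log N)$.

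*(R3).* Let $\Sigma_V$ be the compression of $\Sigma$ to $V$. Given $z_1,z_2$, the matrix $A_k$ is Wishart with scale $\Sigma_V$ and $k-2$ degrees of freedom. By the Bartlett decomposition, $\det A_k/\det\Sigma_V$ is a product of independent variables $\chi^2_{k-1-j}$, $1\le j\le M-2$. Since $\operatorname{Var}\log\chi_j^2\lesssim1/j$, its logarithm has variance $O(\log M)$. With $Z_2=(z_1,z_2)$, Jacobi's identity for complementary minors gives
$$\frac{\det\Sigma_V}{\det\Sigma}=\frac{\det(Z_2^\top\Sigma^{-1}Z_2)}{\det(Z_2^\top Z_2)}=\Theta_P(M^2).$$
Hence $\log(\det A_k/D_k)=O_P(\sqrt{\log M})$.

*(R4).* The empirical covariances of the first $n$ samples and of all $N$ samples lie between $(1\pm O_P(M^{-\eta/2}))\Sigma$. Moreover, $\Sigma^{1/2}\Sigma_V^{-1}\Sigma^{1/2}=I-\Gamma$, where $\Gamma$ is the orthogonal projection onto $\operatorname{span}(g_1,g_2)$. So
$$\Sigma^{1/2}(I-B\hat\Sigma)\Sigma^{-1/2}=\Gamma+O_P(M^{-\eta/2}).$$
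The same holds for $B'$, with the projection $\Gamma'$ onto $\operatorname{span}(g_3,g_4)$. Since $\|\Gamma'\Gamma\|=O_P(M^{-1/2})$, the product of the two matrices has norm $O_P(M^{-\eta/2})$. Conjugating by $\hat\Sigma^{1/2}$ in place of $\Sigma^{1/2}$ changes this by a factor $1+o_P(1)$. ∎

**Lemma E.3 (Signal in each spectral block).** *For $k\le M/2$, $\|P_kv^*\|_\Sigma^2\gtrsim k^{1-b}$ with probability $1-O(e^{-\Omega(k)})$.*

*Proof.* Let $f$ be a unit vector in the range of $P_k$. Then $f^\top\Sigma^{1/2}v^*=\langle o,\vartheta\rangle$, where $o=H^{1/2}S^\top\Sigma^{-1/2}f$ is a unit vector. By Lemma E.1, its squared mass on the coordinates beyond $Ck$ is at most
$$\|S_{>Ck}H_{>Ck}S_{>Ck}^\top\|/\mu_{2k}(\Sigma)\lesssim C^{1-a}.$$
For a large constant $C$ this is below $1/2$, so $\operatorname{Var}\langle o,\vartheta\rangle\gtrsim k^{-b}$. Given $S$, the vector $P_k\Sigma^{1/2}v^*$ is thus a $k$-dimensional centered Gaussian with covariance $\gtrsim k^{-b}I$. The lower tail bound for $\chi_k^2$ completes the proof. ∎
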